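# The Exact Regret Floor of Efficient Coactive Learning with Latent Derivations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a polynomial-time coactive learner can do, over polynomially many rounds, when the hidden derivations of each output are the paths of a lattice. Let features have radius $R$, let $w_*$ define the utility, and let each input have $M$ outputs, of which exactly one is best. Assume that Boolean formulas cannot be PAC-learned in quasi-polynomial time. Then worst-case average regret can be driven down to $(1-1/M)R\|w_*\|$ and no further. The value is $R\|w_*\|$ for deterministic learners, and zero without a time limit. These floors are the same at every fixed positive margin below $R\|w_*\|$, and they persist under optimal feedback. At every margin above $R\|w_*\|$, a simple perceptron makes a bounded number of mistakes. The hardness assumption is also necessary for the batch form of our lower bound.

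## 1 Introduction

Structured predictors in statistical machine translation (SMT) score an output by its best hidden derivation. There are exponentially many derivations, but they are packed into a lattice, so the best one is easy to find. Users correct outputs and never see derivations. Sokolov, Riezler and Cohen (2015) analyze this situation in the coactive framework of Shivaswamy and Joachims (2012). For a latent perceptron in the style of Liang et al. (2006), they state a bound of order $R\|w_*\|/(\alpha\sqrt T)$ on average regret, where $\alpha$ measures the strength of the feedback. This is the same rate as without latent variables.

Their feedback condition asks that *some* derivation of the user's output be an improvement. Their proof applies it to the derivation that *the learner* imputes. The first is a property of the user, while the second depends on the learner's weights. This paper finds the best guarantee that any efficient algorithm can give under the condition on the user alone. We make three contributions:

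- Firstly, we prove a lower bound for all quasi-polynomial-time learners, assuming that Boolean formulas cannot be learned in such time. On inputs with $M$ outputs, average regret cannot be brought below $(1-1/M)R\|w_*\|$ by any fixed amount. This holds with i.i.d. inputs, exact decoding and optimal feedback. In the hard instances, the correct output always has a derivation whose feature vector *equals* $w_*$, and all derivations of the other outputs are nearly orthogonal to $w_*$.

- Secondly, we show that the constant is exact. A randomized polynomial-time learner attains it when feedback is optimal, and for arbitrarily weak slack-free feedback when the best output is unique. For deterministic learners the exact value is $R\|w_*\|$, which can be attained without looking at the feedback.

- Thirdly, we locate a sharp threshold in the margin, which can range up to $2R\|w_*\|$. The lower bounds hold at every fixed margin below $R\|w_*\|$. At margin $\gamma R\|w_*\|$ with $\gamma>1$, a perceptron that only moves away from its own rejected derivations makes at most $4/(\gamma-1)^2$ mistakes.

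The lower bounds are worst-case statements in which the number of features grows. They do not contradict the experiments of Sokolov et al. (2015) with 14 features. Section 2 reviews earlier work, Section 3 states the algorithms and theorems, and Section 4 describes the hard instances. Proofs are in the appendix.

## 2 Related Work

Without latent variables, Shivaswamy and Joachims (2012) obtain average regret $O(1/\sqrt T)$ with a perceptron. For optimal feedback in dimension $d$, total regret is now known to be $O(d)$ (Dewasurendra, 2026), also with an efficient algorithm (Cai et al., 2026), and the optimal order is $\sqrt d$ (Sakaue, 2026). Joshi et al. (2025) treat general finite reward classes by keeping one weight per candidate reward. Such methods apply to latent utilities but take exponential time in $d$. Our results show that they have no efficient replacement here.

Sun et al. (2013) analyze the latent perceptron under separability conditions, and Bello and Honorio (2018) give generalization bounds for latent structured prediction. Sun (2014) shows that decoding is NP-hard when derivations are summed over. In our setting decoding is easy.

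The nearest hardness results for learning concern finding a consistent multiple-instance halfspace (Diochnos et al., 2012) and predicting intersections of halfspaces (Klivans and Sherstov, 2009). The former restricts the learner's hypothesis, and the latter uses margins that vanish with the dimension. Our bound allows arbitrary hypotheses, holds at a constant margin, and is matched exactly.

Our lattices encode the sum-check protocol (Lund et al., 1992) in the layered form of Goldwasser et al. (2015). The idea of simulating an interactive proof by maxima and sums is due to Abboud and Rubinstein (2018). Chen et al. (2019) use it to reduce exact to approximate closest-pair problems, including one between strings and regular expressions. Lemma 2 adapts their idea, and we prove it in full.

The algorithms use several known tools: the minimum-norm iteration of Gilbert (1966), online gradient steps (Zinkevich, 2003), the sparsemax map (Martins and Astudillo, 2016), and the exploration scheme of the Banditron (Kakade et al., 2008).

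## 3 Efficient Coactive Learning on Lattices

### 3.1 Notation and Background

A *lattice* is a directed acyclic graph with a source and a sink, whose edges carry vectors in $\mathbb Q^d$. An input $x$ consists of one lattice for each output $y\in\{1,\dots,M\}$. A derivation $h$ of $y$ is a source–sink path in that lattice, and $\phi(x,y,h)$ is the sum of its edge vectors. We write $L$ for a bound on the bit length of an input, so $d\le L$. The Viterbi algorithm maximizes $w^\top\phi(x,y,h)$ in polynomial time.

We rescale so that $\|\phi(x,y,h)\|\le1$ and $\|w_*\|=1$. All utilities and regrets below are therefore in units of $R\|w_*\|$. The utility of an output is
$$U(x,y)=\max_h\, w_*^\top\phi(x,y,h),$$
and $y^*$ denotes a best output. An input has *margin* $\gamma$ if $U(x,y^*)\ge U(x,y)+\gamma$ for all $y\ne y^*$.

In round $t$ the learner sees $x_t$, predicts $y_t$, and receives an output $\bar y_t$. Its loss and average regret are
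$$\ell_t=U(x_t,y_t^*)-U(x_t,y_t)\in[0,2],\qquad \mathrm{REG}_T=\frac1T\sum_{t=1}^T\ell_t .$$
Learners know $L$ and $T$, and their running time is measured in $L+T$. *Quasi-polynomial* in $n$ means at most $2^{(\log n)^{O(1)}}$. The lower bounds rest on the following assumption.

**Assumption 1.** *No randomized algorithm PAC-learns Boolean formulas with $s$ variables and at most $s$ leaves, to error $\epsilon$ under every distribution, in time quasi-polynomial in $s/\epsilon$. The hypothesis may be any circuit.*

By the reductions of Kearns and Valiant (1994), Assumption 1 holds unless Blum integers can be factored, and RSA inverted, in quasi-polynomial time.

### 3.2 Feedback on Outputs

Throughout, feedback is *strictly $\alpha$-informative* for some $\alpha\in(0,1]$:
$$U(x_t,\bar y_t)-U(x_t,y_t)\ \ge\ \alpha\,\ell_t. \tag{1}$$
This is condition (2) of Sokolov et al. (2015) with its quantifiers as written, zero slack and no re-scaling. We call the feedback *optimal* if $\alpha=1$.

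Two consequences of (1) will be used. If $\bar y_t=y_t$, then $\ell_t=0$. If the best output is unique, then $\bar y_t=y_t$ exactly when $y_t=y_t^*$.

### 3.3 Two Learners that Impute No Derivation

The first learner is deterministic. It uses only the fact that its prediction was changed.

**Algorithm 1** Rejection Perceptron (step size $\kappa\in(0,1]$)

1. Set $w_1=0$. For $t=1,\dots,T$, do steps 2 and 3.
2. Compute $(y_t,h_t)\in\arg\max_{y,h}w_t^\top\phi(x_t,y,h)$ and predict $y_t$.
3. If $\bar y_t\ne y_t$, set $w_{t+1}=(1-\kappa)w_t-\kappa\,\phi(x_t,y_t,h_t)$. Otherwise set $w_{t+1}=w_t$.

The second learner summarizes each lattice by one point, which we call its *center*.

**Lemma 1.** *For $\delta\in(0,1]$, one can compute with $O(\delta^{-2})$ Viterbi calls a convex combination $c_y$ of the vectors $\phi(x,y,h)$ such that, for every unit vector $w_*$,*
$$w_*^\top c_y\ \le\ U(x,y)\ \le\ w_*^\top c_y+1+\delta. \tag{2}$$

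The learner fits the linear part of (2) and randomizes against the rest.

**Algorithm 2** Centered Sparsemax Learner (parameters $\kappa,\delta,\rho$)

1. Set $w_1=0$. For $t=1,\dots,T$, do steps 2–5.
2. Compute centers $c_{t,1},\dots,c_{t,M}$ by Lemma 1.
3. Let $p_t$ be the Euclidean projection of $(w_t^\top c_{t,y})_y$ onto the probability simplex, and let $\bar c_t=\sum_y p_t(y)c_{t,y}$.
4. Draw $y_t$ from $\pi_t=(1-\rho)p_t+\rho/M$ and receive $\bar y_t$.
5. Set $w_{t+1}=w_t+\kappa\hat g_t$. The *strong* version uses $\rho=0$ and $\hat g_t=c_{t,\bar y_t}-\bar c_t$. The *weak* version uses $\hat g_t=\mathbf 1[\bar y_t=y_t]\,(c_{t,y_t}-\bar c_t)/\pi_t(y_t)$.

We describe both learners in exact arithmetic. Rounding to polynomially many bits gives polynomial running time and does not affect the rates.

### 3.4 Convergence Analysis

The upper bounds need no hardness assumption, and the inputs may be chosen adaptively.

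**Theorem 1.** *For every $\alpha\in(0,1]$ and any number of outputs, Algorithm 1 satisfies*
$$\mathrm{REG}_T\le 1+\frac1{2\kappa T}+2\kappa ,$$
*which is $1+2/\sqrt T$ for $\kappa=1/(2\sqrt T)$. If all inputs have margin $\gamma\in(1,2]$ and $\kappa=(\gamma-1)/4$, it makes at most $4/(\gamma-1)^2$ mistakes.*

The regret bound also holds if the update is made in every round, in which case the feedback is never used. Randomization and feedback together improve the constant.

**Theorem 2.** *With parameters depending only on $M$ and $T$, Algorithm 2 has the following guarantees.*

*(a) If feedback is optimal, the strong version has $\mathbb E[\mathrm{REG}_T]\le 1-\frac1M+\frac{3}{\sqrt T}$.*

*(b) If every input has a unique best output and $T\ge M$, then for every $\alpha\in(0,1]$ the weak version has $\mathbb E[\mathrm{REG}_T]\le 1-\frac1M+5\left(\frac MT\right)^{1/3}$.*

Both leading constants are optimal, even on very well separated data. Call an input *$\eta$-planted* for $w_*$ if

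- all its derivations have feature vectors of unit norm,
- one output has a derivation with $\phi=w_*$, and
- every other output has utility at most $\eta$.

Such an input has margin $1-\eta$. A sequence or distribution is $\eta$-planted if all its inputs are $\eta$-planted for the same $w_*$.

**Theorem 3.** *Suppose Assumption 1 holds. Fix $M\ge2$, $\epsilon>0$ and $\eta\in(0,\frac12]$. Let the horizon $T=T(L)$ be quasi-polynomial and computable in quasi-polynomial time, and let the user always return $y_t^*$.*

*(a) For every randomized quasi-polynomial-time learner and infinitely many $L$, there is an $\eta$-planted distribution on inputs of length at most $L$ such that, on $T$ i.i.d. inputs,*
$$\mathbb E[\mathrm{REG}_T]\ \ge\ (1-\eta)\Big(1-\frac1M-\epsilon\Big).$$

*(b) For every deterministic quasi-polynomial-time learner and infinitely many $L$, there is an $\eta$-planted sequence of inputs of length at most $L$ on which it errs in all $T$ rounds. In particular, $\mathrm{REG}_T\ge1-\eta$.*

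Euclidean re-scaling of the feedback condition does not exclude these instances. Every derivation of a wrong output is at distance at least $\sqrt{2-2\eta}\ge1$ from the planted one. Hence the re-scaled condition of Sokolov et al. (2015) also holds, with $\alpha=1$ and zero slack.

The obstacle is purely computational, as a standard weighting argument shows.

**Proposition 1.** *A deterministic learner without a time limit achieves*
$$\mathrm{REG}_T\le\frac1\alpha\Big(\sqrt{\frac{8d\ln(3T)}{T}}+\frac2T\Big).$$

To summarize, fix $M\ge2$, $\alpha\in(0,1]$ and a margin $\gamma$. Define the *regret floor* of a class of learners as the infimum of those $v\ge0$ for which some learner in the class guarantees
$$\mathbb E[\mathrm{REG}_T]\le v+\mathrm{poly}(L)\,T^{-c}$$
for some $c>0$, all $L$ and $T$, and all sequences with these parameters.

**Corollary 1.** *Under Assumption 1, the regret floors are those of Table 1.*

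| Learners | $0<\gamma<1$ | $1<\gamma\le2$ |
|---|---|---|
| no time limit | $0$ | $0$ |
| polynomial time, randomized | $1-1/M$ | $0$ |
| polynomial time, deterministic | $1$ | $0$ |

Table 1: Regret floors and margins in units of $R\|w_*\|$.

### 3.5 Generalization Analysis

Repeated passes over a training set do not help. A *batch learner* is given $L$, may draw i.i.d. pairs $(x,y^*)$, and must predict $y^*$ for a fresh input. Its error is the overall probability of a wrong prediction. This covers multi-epoch perceptrons, richer hypothesis classes, and any rule for imputing derivations that fits the time limit.

**Theorem 4.** *Fix $M\ge2$, $\eta\in(0,\frac12]$ and $\epsilon\in(0,1-\frac1M)$. The following are equivalent.*

*(i) Some batch learner, running in time quasi-polynomial in $L$, has error at most $1-\frac1M-\epsilon$ on all $\eta$-planted distributions, for all large $L$.*

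*(ii) Assumption 1 is false.*

*(iii) For all fixed $\gamma,\epsilon'>0$, some batch learner, running in time quasi-polynomial in $L$, has error at most $\epsilon'$ on all distributions of margin $\gamma$.*

The theorem is unconditional. Beating random guessing on planted inputs is as hard as learning at every constant margin. In particular, no weaker assumption could give the batch lower bound.

## 4 Hard Instances

### 4.1 Two Features

A small example shows that the two readings of the feedback condition differ. Let $w_*=(1,0)$. In input $x(a)$, the first output has the single derivation $(0,a)$. The second has the derivations $(0,0)$ and $(\frac12,-\frac12\operatorname{sgn}a)$. The user always returns the second output, which is optimal.

Run the latent perceptron of Sokolov et al. (2015) on $a=-\frac12,1,-1,1,-1,\dots$, breaking the ties of round 1 toward the items listed first. With or without Euclidean re-scaling, round 1 produces weights $(0,\lambda)$ with $0<\lambda<1$. From then on, the learner predicts the first output, imputes $(0,0)$, and alternates between $(0,\lambda)$ and $(0,\lambda-1)$. It loses $\frac12$ in every round. Their regret bound must therefore be read as assuming that the imputed derivation is informative.

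### 4.2 Planted Lattices

Defeating every efficient learner at a constant margin requires many derivations. Suppose each output had at most $k$ of them, listed explicitly. As with multi-instance kernels (Gärtner et al., 2002), represent an output by the sum of the images of its derivations under the kernel $e^{\lambda u^\top v}$, where $\lambda=\ln(2k)/\gamma$. These sums have norm at most $ke^{\lambda/2}$. The image of $w_*$ separates the best output from the others by at least $\frac12e^{-\lambda}$. With optimal feedback, a kernel perceptron then makes only $(2k)^{O(1/\gamma)}$ mistakes.

A lattice, however, can hold all strategies of a prover in an interactive proof.

**Lemma 2.** *Fix $\eta\in(0,\frac12]$. For every $s$ there is a map $z\mapsto G_z$ from $\{0,1\}^s$ to lattices, computable in time quasi-polynomial in $s$, such that all paths have feature vectors of unit norm. Moreover, for every formula $f$ with $s$ variables and at most $s$ leaves there is a unit vector $w_f$ such that, for all $z$:*

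*(a) if $f(z)=1$, some path of $G_z$ has feature vector $w_f$;*

*(b) if $f(z)=0$, every path of $G_z$ has $w_f^\top\phi\le\eta$.*

Each path spells a sequence of tags, and the features are scaled position–tag indicators. Parallel branches represent the prover's possible messages, and concatenation runs through the verifier's possible challenges. An honest prover spells one string, which depends on $f$ but not on $z$. A prover defending a false claim gets almost every tag wrong. The lattice can be built without knowing $f$.

## 5 Discussion

Under Assumption 1, no efficient algorithm has vanishing worst-case regret on lattices when the feedback condition concerns outputs alone. The best possible guarantee is a constant, and Algorithms 1 and 2 attain it. When the best output is unique, this constant does not depend on $\alpha$, so stronger corrections do not lower it.

Vanishing regret therefore needs a further ingredient, such as few features, a margin above $R\|w_*\|$, or information about the derivation itself. For interactive translation, this suggests eliciting alignments along with post-edits.

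We leave open the margin exactly equal to $R\|w_*\|$, and the randomized floor under weak feedback when several outputs tie for best. It would also be interesting to know whether Lemma 2 holds with lattices of polynomial size.

## Appendix: Proofs of Theorems

### Proof of Theorem 1

Each update is a convex combination of vectors in the unit ball, so $\|w_t\|\le1$. Let $v=\phi(x_t,y_t,h_t)$, and let $\phi^*$ be the feature vector of the best derivation of $y_t^*$ under $w_*$. Since $w_t^\top\phi^*\le w_t^\top v$,
$$w_*^\top(\phi^*+w_t)\le\tfrac12\big(1+\|\phi^*+w_t\|^2\big)\le1+w_t^\top\phi^*+\tfrac12\|w_t\|^2\le1+w_t^\top(v+w_t).$$
Since also $U(x_t,y_t)\ge w_*^\top v$,
$$\ell_t\le w_*^\top(\phi^*+w_t)-w_*^\top(v+w_t)\le1+(w_t-w_*)^\top(v+w_t).$$
An update sets $w_{t+1}=w_t-\kappa(v+w_t)$, and $\|v+w_t\|\le2$. Therefore
$$\|w_{t+1}-w_*\|^2\le\|w_t-w_*\|^2-2\kappa(\ell_t-1)+4\kappa^2 .$$
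Summing over the $n$ update rounds and using $\|w_1-w_*\|=1$ gives
$$\sum_{\text{updates}}(\ell_t-1)\le\frac1{2\kappa}+2\kappa n. \tag{3}$$
All other rounds have $\ell_t=0$, and $n\le T$. This proves the regret bound.

At margin $\gamma>1$, the update rounds are exactly the mistakes, and each has $\ell_t\ge\gamma$. With $\kappa=(\gamma-1)/4$, inequality (3) gives $n(\gamma-1)/2\le2/(\gamma-1)$. □

### Proof of Lemma 1

Start with $c$ equal to the feature vector of any derivation of $y$. Use the Viterbi algorithm to find a derivation whose vector $\phi$ minimizes $c^\top\phi$. If $c^\top\phi<\|c\|^2-\delta$, replace $c$ by $c+\frac\delta4(\phi-c)$ and repeat. Otherwise stop.

A replacement changes $\|c\|^2$ by
$$\tfrac\delta2\,c^\top(\phi-c)+\tfrac{\delta^2}{16}\|\phi-c\|^2\le-\tfrac{\delta^2}4,$$
so there are at most $4/\delta^2$ replacements. At termination, every derivation satisfies
$$\|\phi-c\|^2\le1-\|c\|^2+2\delta\le(1+\delta)^2.$$
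This gives the upper bound in (2). The lower bound holds because $c$ is a convex combination of derivations. □

### Proof of Theorem 2

Fix a round and drop the index $t$ from $p_t$, $c_{t,y}$ and $\bar c_t$. Put $a_y=w_t^\top c_y$. The projection has the form $p(y)=\max\{0,a_y-\tau\}$ for some real $\tau$. Hence $a_y-p(y)\le\tau$ for all $y$, and $\sum_yp(y)a_y=\|p\|^2+\tau$. It follows that, for every $y$,
$$w_t^\top(c_y-\bar c)+1-p(y)\ \le\ 1-\|p\|^2\ \le\ 1-\tfrac1M. \tag{4}$$

Let $y^*$ be any best output and put $g_t=c_{y^*}-\bar c$. Apply (2) to the terms with $y\ne y^*$, and then apply (4):
$$\begin{aligned}\sum_yp(y)\big(U(x_t,y^*)-U(x_t,y)\big)&\le w_*^\top g_t+1-p(y^*)+\delta\\&\le1-\tfrac1M+\delta+(w_*-w_t)^\top g_t.\end{aligned} \tag{5}$$
Expanding $\|w_{t+1}-w_*\|^2$ and telescoping gives
$$\sum_t(w_*-w_t)^\top\hat g_t\le\frac1{2\kappa}+\frac\kappa2\sum_t\|\hat g_t\|^2. \tag{6}$$

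(a) The left side of (5) is the conditional expectation of $\ell_t$ given the past and $x_t$. Inequality (5) holds for every best output, so we may take $y^*=\bar y_t$. Then $\hat g_t=g_t$ and $\|\hat g_t\|\le2$. Thus
$$\mathbb E[\mathrm{REG}_T]\le1-\tfrac1M+\delta+\tfrac1{2\kappa T}+2\kappa .$$
Take $\delta=1/\sqrt T$ and $\kappa=1/(2\sqrt T)$.

(b) Here $\bar y_t=y_t$ exactly when $y_t=y_t^*$. Given the past and $x_t$, we therefore have $\mathbb E[\hat g_t]=g_t$ and $\mathbb E\|\hat g_t\|^2\le4M/\rho$. Drawing from $\pi_t$ instead of $p_t$ adds at most $2\rho$ to the expected loss. By (5) and (6),
$$\mathbb E[\mathrm{REG}_T]\le1-\tfrac1M+\delta+2\rho+\tfrac1{2\kappa T}+\tfrac{2\kappa M}\rho .$$
Take $\delta=\rho=(M/T)^{1/3}$ and $\kappa=\frac12\sqrt{\rho/(MT)}$. □

### Proof of Proposition 1

Write $U_w$ for the utility under weights $w$. Take a $1/T$-net $W$ of the unit ball with $|W|\le(3T)^d$. Run exponential weights on $W$ with gains
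$$g_t(w)=U_w(x_t,\bar y_t)-U_w(x_t,y_t)\in[-2,2].$$
As in Joshi et al. (2025), predict an output that maximizes the weighted mean of $U_w$. The weighted mean gain is then at most zero in every round.

The standard bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives $\sum_tg_t(w)\le\sqrt{8T\ln|W|}$ for all $w\in W$. Each $g_t$ is 2-Lipschitz, so $\sum_tg_t(w_*)\le\sqrt{8T\ln|W|}+2$. Now apply (1). □

### Proof of Lemma 2

**Normal form.** A formula with at most $s$ leaves has an equivalent formula of depth $O(\log s)$ (Spira, 1971). Rewrite this formula with NAND gates and with literals or constants at the leaves. Pad it by replacing a leaf $b$ with $\mathrm{NAND}(\neg b,1)$ as often as needed. We obtain a complete binary NAND tree whose depth $D=O(\log s)$ depends only on $s$ and satisfies $2^D\ge2s+2$. Fix one such tree for each $f$.

Index the literals and the two constants by strings $i\in\{0,1\}^D$, and define:

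- $\lambda_z(i)$, the value of item $i$ on $z$ (zero for unused indices);
- $\sigma_f(u,i)$, which is 1 if leaf $u\in\{0,1\}^D$ carries item $i$, and 0 otherwise;
- $V_j(u)$, the value on $z$ of the node $u\in\{0,1\}^j$, so that $V_0=f(z)$.

Put $m=D(D+1)/2+2D$. Let $q$ be the least power of 4 with $q\ge3m/\eta$, and let $\mathbb F$ be the field of order $q$. A tilde denotes the multilinear extension over $\mathbb F$. Write $\mathrm{eq}(a,u)=\prod_k\big(a_ku_k+(1-a_k)(1-u_k)\big)$. Then
$$\tilde V_j(a)=\sum_{u\in\{0,1\}^j}\mathrm{eq}(a,u)\big(1-\tilde V_{j+1}(u,0)\,\tilde V_{j+1}(u,1)\big)\qquad(0\le j<D), \tag{7}$$
$$\tilde V_D(a)=\sum_{(u,i)\in\{0,1\}^{2D}}\mathrm{eq}(a,u)\,\tilde\lambda_z(i)\,\tilde\sigma_f(u,i). \tag{8}$$
Indeed, in each identity both sides are multilinear in $a$ and agree on Boolean points. The summands have degree at most 3 in each summation variable.

**The values to be checked.** A *position* is a string
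$$r=(a^1,\dots,a^D,u,i)\in\mathbb F^m,\qquad a^j\in\mathbb F^j,\quad u,i\in\mathbb F^D.$$
Let $a^0$ be empty. Every prefix of a position has a unique form $(a^1,\dots,a^j,b)$, where either $j<D$ and $0\le|b|\le j$, or $j=D$ and $0\le|b|\le2D$. Define $Q$ of this prefix to be the right side of (7) or (8), respectively, at $a=a^j$, with the first $|b|$ summation variables fixed to $b$. For empty $b$, this equals $\tilde V_j(a^j)$.

The function $Q$ has three properties.

1. On the empty prefix, $Q=f(z)$.

2. For a prefix $r$ with $|r|<m$, the map $X\mapsto Q(r,X)$ is a polynomial $P_r$ of degree at most 3. Moreover, $Q(r)=\Gamma_r(P_r)$ for a map $\Gamma_r$ that does not depend on $f$. There are two cases. If $j<D$ and $|b|=j$, then $P_r(X)=\tilde V_{j+1}(b,X)$, and we take $\Gamma_r(P)=\mathrm{eq}(a^j,b)\,(1-P(0)P(1))$. Otherwise $X$ fixes one more summation variable, and we take $\Gamma_r(P)=P(0)+P(1)$.

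3. For a full position, $Q(r)=\beta_z(r)\,\tau_f(r)$. Here $\beta_z(r)=\mathrm{eq}(a^D,u)\tilde\lambda_z(i)$ does not depend on $f$, and $\tau_f(r)=\tilde\sigma_f(u,i)$ does not depend on $z$.

**The lattice.** For a prefix $r$ and a claimed value $\nu\in\mathbb F$, we build a lattice $G(r,\nu)$. Each of its paths emits exactly one tag from $\mathbb F\cup\{\bot\}$ for every position that extends $r$.

- If $|r|=m$, the lattice consists of parallel edges. One emits $\bot$, and there is one emitting $v$ for each $v\in\mathbb F$ with $\beta_z(r)v=\nu$.

- If $|r|<m$, it consists of parallel branches. One is a path that emits only $\bot$. There is a further branch for each polynomial $P$ of degree at most 3 with $\Gamma_r(P)=\nu$. This branch concatenates, over all $X\in\mathbb F$, fresh copies of $G((r,X),P(X))$.

Set $G_z=G(\text{empty},1)$. The construction does not use $f$. The recursion has depth $m$ and at most $q^5$ children per call. Hence it takes time $q^{O(m)}=2^{O(\log^2s\,\log\log s)}$.

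Let $N=q^m$, which is a perfect square. Give an edge that emits tag $v$ at position $r$ the vector $N^{-1/2}e_{(r,v)}$, where the $e_{(r,v)}$ are the standard basis in dimension $N(q+1)$. Put
$$w_f=N^{-1/2}\sum_{r\in\mathbb F^m}e_{(r,\tau_f(r))}.$$
Every path of $G_z$ has unit norm. Its score under $w_f$ is the fraction of positions at which it emits $\tau_f(r)$.

**True claims.** We show by downward induction on $|r|$ that, if $\nu=Q(r)$, some path of $G(r,\nu)$ agrees with $\tau_f$ at all its positions. For $|r|=m$, property 3 makes the tag $\tau_f(r)$ available. For $|r|<m$, property 2 makes the branch $P_r$ available, and all its sublattices carry true claims. With property 1, this proves (a).

**False claims.** We show in the same way that, if $\nu\ne Q(r)$, every path of $G(r,\nu)$ agrees with $\tau_f$ on at most a fraction $3(m-|r|)/q$ of its positions. For $|r|=m$, the tag $\tau_f(r)$ is unavailable.

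For $|r|<m$, the all-$\bot$ path agrees nowhere. Any other branch has $\Gamma_r(P)=\nu\ne\Gamma_r(P_r)$, so $P\ne P_r$. These two polynomials agree on at most 3 points. Thus at most 3 of the $q$ sublattices, which cover equally many positions, carry true claims. The fraction of agreement is at most $3/q+3(m-|r|-1)/q$, as required.

Since $3m/q\le\eta$, this proves (b). □

### Proof of Theorem 4

**(i) implies (ii).** Let $A$ be the learner in (i). We are given examples $(z,f(z))$ with $z$ drawn from an unknown distribution $\mu$. By padding, we may assume that $s$ is large. We first construct a weak learner.

If $|\Pr[f(z)=1]-\frac12|\ge\epsilon/4$, a constant hypothesis has accuracy at least $\frac12+\epsilon/4$. Otherwise both labels have probability at least $\frac14$. We can then sample by rejection from the conditional distributions $\mu_0$ and $\mu_1$ given the label.

Generate an input as follows. Choose $y^*$ uniformly. Independently draw $z_{y^*}\sim\mu_1$, and $z_y\sim\mu_0$ for all other $y$. Give output $y$ the lattice $G_{z_y}$. By Lemma 2, this distribution is $\eta$-planted for $w_f$, and $L$ is quasi-polynomial in $s$. We know $y^*$, so we can supply $A$ with training pairs.

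To classify a fresh $z$, put $G_z$ at a uniformly random output $J$, and fill the other outputs with lattices of independent draws from $\mu_0$. Answer 1 exactly when $A$ predicts $J$.

- Given $f(z)=1$, the test input has the planted distribution. The answer is 1 with probability at least $\frac1M+\epsilon$.
- Given $f(z)=0$, the test input is independent of $J$. The answer is 1 with probability at most $\frac1M$.

The two conditional accuracies therefore average at least $\frac12+\epsilon/2$. The label probabilities are within $\epsilon/4$ of $\frac12$, so the overall accuracy is at least $\frac12+\epsilon/4$.

Fixing all randomness except $z$ gives a hypothesis. By Markov's inequality, its accuracy is at least $\frac12+\epsilon/8$ with probability at least $\epsilon/4$. Generate $O(\epsilon^{-1}\log(1/\zeta))$ such hypotheses, cutting off rejection sampling if it takes too long. Add the two constants, and select the best on fresh examples. In both the balanced and the unbalanced case, the result has accuracy at least $\frac12+\epsilon/16$ with probability at least $1-\zeta$.

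This is a quasi-polynomial-time weak learner with constant advantage under every distribution. Boosting (Freund, 1995) turns it into a learner with any error $\epsilon''$, in time polynomial in $1/\epsilon''$ and in the weak learner's time. Thus Assumption 1 is false.

**(ii) implies (iii).** Choose a rational vector $w$ with $O(\log(d/\gamma))$ bits per coordinate and $\|w-w_*\|\le\gamma/4$. On inputs of margin $\gamma$, the best output under $w$ is $y^*$.

Best-path scores under $w$ can be computed from the bits of $x$ by putting the edge scores over a common denominator and performing $O(\log L)$ max-plus matrix squarings. Each step has bounded fan-in circuits of depth $(\log L)^{O(1)}$. Hence each indicator $\mathbf 1[y^*=y]$ has a formula of quasi-polynomial size. Learn all $M$ indicators, each with overall error probability at most $\epsilon'/M$.

**(iii) implies (i).** Take $\gamma=\frac12$ and $\epsilon'=1-\frac1M-\epsilon$. □

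### Proof of Theorem 3

(a) We may assume $\epsilon<1-\frac1M$. Suppose the claim fails for some learner. Each mistake on a planted input costs at least $1-\eta$. So for all large $L$ and all planted distributions, the expected fraction of mistakes is below $1-\frac1M-\epsilon$.

Draw $t$ uniformly from $\{1,\dots,T\}$. Simulate $t-1$ rounds on training pairs, and present the test input in round $t$. This batch learner satisfies Theorem 4(i), contradicting Assumption 1.

(b) Suppose that for all large $L$, a deterministic learner is correct at least once on every planted sequence of length $T$. We use the conversion of Angluin (1988). Keep a history consisting only of mistakes, initially empty. The history determines the learner's next prediction as a function of the next input.

Test this function on $K$ fresh training pairs, where $K=O(\log(2T))$ satisfies $T(3/4)^K\le\frac18$. If it errs on one of them, append that round to the history and repeat. Otherwise, use it on the test input.

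The history never reaches length $T$, so the procedure stops within $T$ tests. By a union bound, it accepts a function of error above $\frac14$ with probability at most $\frac18$. Its error is thus at most $\frac38\le1-\frac1M-\frac18$. By Theorem 4, this again contradicts Assumption 1. □

### Proof of Corollary 1

A positive margin makes the best output unique. The upper bounds therefore follow from Proposition 1, Theorem 2(b) and Theorem 1.

For the lower bounds, let $\gamma<1$, and suppose a polynomial-time learner guarantees $v+\mathrm{poly}(L)T^{-c}$. Choose $T=L^C$ with an integer $C$ large enough that the second term tends to zero. For $\eta\le\min\{\frac12,1-\gamma\}$, planted inputs have margin $\gamma$, and optimal feedback satisfies (1) for every $\alpha$. Theorem 3 gives $v\ge(1-\eta)(1-\frac1M-\epsilon)$, and $v\ge1-\eta$ if the learner is deterministic. Let $\eta$ and $\epsilon$ tend to zero. □
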